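# Column Scaling and the Worst Case Length of the $l_1$ Homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy for the $l_1$ constrained least squares problem with $p$ independent columns can have $(3^p+1)/2$ linear pieces, but the standard example has columns of very different lengths. This paper determines the exponential growth rate that remains when the columns are scaled before the response is known. Scaling to unit length gains at most a constant factor, since $3^{p-2}$ pieces still occur. The best scaling lowers the base from 3 to 2, and no further. Every design of full column rank has a scaling for which all responses give at most $2^{p+O(\sqrt p)}$ pieces. For an open set of designs, every scaling admits a response giving at least $2^{p-O(\sqrt p)}$ pieces. These last two bounds hold also for the $l_\infty$ constraint.

AMS(MOS) classifications: 62J07, 65K05, 90C31.

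## 1. Introduction

Consider the weighted $l_1$ constrained problem

$$\min_{x}\ \tfrac12\|Ax-b\|_2^2;\qquad \sum_{j=1}^p w_j|x_j|\le\kappa, \tag{1.1}$$

where $A:R^p\to R^n$ has rank $p$ and all $w_j>0$. Choosing $w$ is equivalent to dividing the $j$'th column $a_j$ by $w_j$ and using the ordinary $l_1$ norm. The solution is piecewise linear in $\kappa\ge0$, and the homotopy method follows it one piece at a time. Let $N(A,w,b)$ be the number of pieces, including the final constant one.

Osborne [9] draws attention to the dependence of this method on scaling. He observes that the number of pieces is finite, and he shows that two normalisations of the Iowa wheat data give selection records of different content and length. This raises the question of how short a good normalisation can make the record. Two cases are treated.

- **Unit length.** The usual choice is $w_j=\|a_j\|_2$. For $p\ge3$ it allows $N\ge3^{p-2}$, which is within a constant factor of the maximum over all data.
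- **The best weights for the design.** Let $w$ be any function of $A$. This covers scaling by standard deviations or ranges, and scaling to minimize a condition number. The best guarantee available to such a rule is

$$N^*(p)=\max_A\ \min_w\ \max_b\ N(A,w,b).$$

The main result is

$$2^{\,p-2\sqrt{2p}-3}\ \le\ N^*(p)\ \le\ 2^{\,p+1}\exp(\sqrt{2p})\,(p+1)^{\log_2(4p+2)}, \tag{1.2}$$

so that $\log_2N^*(p)=p+O(\sqrt p)$. The response is chosen after the weights, so rules which look at $b$ are not covered by the lower bound. The weights giving the upper bound are extremely unequal. They show that the base 2 is correct, and are not proposed for data analysis.

Section 2 collects the necessary conditions and reviews earlier work. Unit length columns are treated in section 3. Section 4 constructs a design in which the variable of largest weight, whichever it is, can be used to drive nearly all the others through every possible support. Section 5 shows that widely separated weights, assigned in random order, allow on average only subexponentially many sign patterns per support. The final section compares the scalings and transfers (1.2) to the $l_\infty$ constraint.

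## 2. The weighted homotopy

Write $G=A^TA$, $c=A^Tb$, $W=\operatorname{diag}(w)$, and let $e$ denote a vector of ones. Index sets used as subscripts select rows and columns. The following facts are standard (see [7], [10]).

(i) For a multiplier $\mu>0$ the solution is characterised by

$$(c-Gx)_j=\mu w_j\operatorname{sgn}(x_j)\ \text{ if }x_j\ne0,\qquad |(c-Gx)_j|\le\mu w_j\ \text{ if }x_j=0. \tag{2.1}$$

Thus the data enter only through $G$ and $c$. Every positive definite $G$ occurs for each $n\ge p$, and for a given $A$ every $c$ occurs.

(ii) If $x$ has support $S$, with signs $s\in\{\pm1\}^S$, then

$$x_S=G_{SS}^{-1}(c_S-\mu W_{SS}s). \tag{2.2}$$

Each sign vector occupies an interval of values of $\mu$, and $N$ is the number of these intervals having positive length. In this count the zero vector takes the place of the final constant piece.

(iii) Call a solution *strict* if the inequalities in (2.1) are strict. By (2.2) its sign vector persists under small changes in $\mu$, $G$, $c$ and $w$. In particular it contributes to $N$.

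The homotopy is developed by Osborne, Presnell and Turlach [10] and by Efron et al. [3]. Mairal and Yu [7] prove that the maximum of $N$ is $(3^p+1)/2$. Their example is one particular, strongly graded, scaling of a triangular design. Dragović and Gajić [2] show that normalisation imposes real restrictions. With unit length columns, a piece lying on a coordinate axis must contain the origin, and this excludes the path of [7]. Li and Singer [6] bound the number of pieces after a random perturbation of the design. These results do not address a design that is hard in all scalings, or the existence of a good scaling for every design. Both sides of (1.2) appear to be new.

The lower bounds use the construction of [7] in the following form. Its matrix was used earlier for complementarity problems by Murty [8] and Fathi [4].

**Lemma 1** *Let $U$ be the $\nu\times\nu$ upper triangular matrix with $1$ on the diagonal and $2$ everywhere above it. There are numbers $\omega_j>\|U_{*j}\|_2$ with the following property. For every $s\in\{-1,0,1\}^\nu$ there are $\tau\in R$ and $\xi\in R^\nu$ such that $\operatorname{sgn}(\xi)=s$, and $r=\tau e-U\xi$ satisfies*

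$$(U^Tr)_j=\omega_js_j\ \text{ if }s_j\ne0,\qquad |(U^Tr)_j|<\omega_j\ \text{ if }s_j=0.$$

**Proof.** Use induction, starting with $\tau=0$ for $\nu=0$. Let $(\tau',\xi',r')$ be one of the $3^{\nu-1}$ triples already constructed. For any $\xi_\nu$ put $\xi=(\xi',\xi_\nu)$ and $\tau=\tau'+2\xi_\nu$. Then $r=(r',\tau'+\xi_\nu)$. The first $\nu-1$ components of $U^Tr$ are unchanged, and the last is $2e^Tr'+\tau'+\xi_\nu$.

Choose $\omega_\nu$ larger than $\|U_{*\nu}\|_2$ and than all the numbers $|2e^Tr'+\tau'|$. The choices $\xi_\nu=0$ and $\xi_\nu=\pm\omega_\nu-2e^Tr'-\tau'$ give the three values of $s_\nu$. ■

## 3. Columns of unit length

Two extra variables suffice to hide the grading in Lemma 1.

**Theorem 2** *For $p\ge3$ there are a design of rank $p$ with columns of unit length, and a response, for which the problem with $w=e$ has strict solutions with $3^{p-2}$ different sign vectors.*

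**Proof.** Put $\nu=p-2$ and work in $R^\nu\times R\times R$. Define

$$a_j=(U_{*j}/\omega_j,\ 0,\ \gamma_j),\quad 1\le j\le\nu,\qquad a_\pm=(\varepsilon e,\ \varepsilon,\ \pm\gamma),\qquad b=(Le,\ L+1/\varepsilon,\ 0),$$

where $\varepsilon>0$ is small, and $\gamma_j,\gamma>0$ are chosen to give unit length. These $p$ columns span $R^p$.

For each triple $(\tau,\xi,r)$ of Lemma 1 set

$$\mu=\frac1{1-\varepsilon(\tau+e^Tr)},\qquad x_j=\mu\omega_j\xi_j,$$

and determine $x_\pm$ from

$$\varepsilon(x_++x_-)=L-\mu\tau,\qquad \gamma(x_+-x_-)=-\sum_j\gamma_jx_j .$$

There are finitely many triples. Choose $\varepsilon$ so that every $\mu$ is positive, and then $L$ so that every $x_\pm$ is positive. Substitution gives $b-Ax=(\mu r,\ 1/\varepsilon+\mu\tau,\ 0)$. Hence

$$a_j^T(b-Ax)=\mu(U^Tr)_j/\omega_j,\qquad a_\pm^T(b-Ax)=1+\varepsilon\mu(\tau+e^Tr)=\mu .$$

Thus $x$ is a strict solution with sign vector $(s,1,1)$. ■

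**Remark 3** *The theorem applies to both normalisations compared in [9]. An isometry into the orthogonal complement of $e$ in $R^{p+1}$ makes the data centred. Alternatively, an orthogonal transformation makes $a_+$ constant, so that it is an explicit intercept of unit length. Neither operation changes $G$ or $c$.*

## 4. A design that is hard in every scaling

When the weights are not under control, the distance between the two thresholds $\pm\mu w_j$ of a variable is unknown. The construction therefore works near just one threshold for each variable.

Fix $U$ and $\omega$ as in Lemma 1, and put $d=U^Te$. Let $M$ be a positive definite $\nu\times\nu$ matrix and let $u\in R^\nu$. Call $(M,u)$ *complete* if, for every $I\subseteq\{1,\dots,\nu\}$, there are $\tau\in R$ and $\xi\ge0$ with support $I$ such that

$$\tau u-M\xi-\omega\quad\text{is zero on }I\text{ and negative off }I. \tag{4.1}$$

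Three properties are needed.

(i) The pair $(U^TU,d)$ is complete. This is Lemma 1 for $s\in\{0,1\}^\nu$.

(ii) Completeness is an open condition. To see this, keep each $\tau$ fixed and solve the equations on $I$ for $\xi_I$.

(iii) If $(M,u)$ is complete then so is $(M,\lambda u)$ for $\lambda>0$. So also is $(M+\lambda uu^T,u)$ for any real $\lambda$ that leaves the matrix positive definite. In the second case replace $\tau$ by $\tau+\lambda u^T\xi$.

Now let $J$ and $T$ be disjoint sets of column indices, with $|T|=\nu$. Suppose $T$ is given an ordering and signs $\Theta=\operatorname{diag}(\theta_j)$, $\theta_j=\pm1$. Define

$$M(J,T)=\Theta\,(G_{TT}-G_{TJ}G_{JJ}^{-1}G_{JT})\,\Theta,\qquad u(J,T)=w_T-\Theta G_{TJ}G_{JJ}^{-1}w_J. \tag{4.2}$$

The first of these is the Gram matrix of the columns $\theta_ja_j$, $j\in T$, after projection orthogonal to the columns in $J$.

**Lemma 4** *If the pair (4.2) is complete then some response gives strict solutions with $2^\nu$ different supports.*

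**Proof.** Let $x^0$ be the indicator vector of $J$. For small $\delta>0$ take $c=Gx^0+v$, where $v_J=w_J$, $v_T=\Theta(w_T-\delta\omega)$, and $v$ is zero elsewhere. For each $I$, with $\tau,\xi$ as in (4.1), put $\mu=1-\delta\tau$ and $x=x^0+\delta h$, where

$$h_T=\Theta\xi,\qquad h_J=G_{JJ}^{-1}(\tau w_J-G_{JT}\Theta\xi),$$

and $h$ is zero elsewhere. Then

$$(c-Gx)_J=\mu w_J,\qquad \Theta(c-Gx)_T-\mu w_T=\delta(\tau u-M\xi-\omega).$$

As $\delta\to0$, it follows that $\mu\to1$, $x_J\to e$ and $\Theta(c-Gx)_T\to w_T$, while the other components of $c-Gx$ tend to zero. Thus, for one sufficiently small $\delta$, all these $2^\nu$ vectors are strict solutions. Their supports are distinct. ■

The next step provides enough choices of $J$ to cover every variable. It uses a cyclic symmetry of $U-ee^T$.

**Lemma 5** *Let $\nu,\beta,m$ be positive integers with $\ell=\nu+\beta\le m\beta$. There is a design with $\ell+m$ independent columns, and pairs of disjoint index sets $(S_k,T_k)$, $1\le k\le m$, such that the $S_k$ cover all the indices, $|T_k|=\nu$, and each $(M(S_k,T_k),d)$ is complete for a suitable ordering and signs.*

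**Proof.** Let $\widehat U$ be the matrix of Lemma 1 of order $\ell$, and put $Z=\widehat U-ee^T$, so that $Z_{ij}=\operatorname{sgn}(j-i)$. Let $B=\{\nu+1,\dots,\ell\}$.

The vector $e$ and the columns $Z_{*j}$, $j\in B$, lie in the space

$$V=\{v\in R^\ell:\ v_1=\dots=v_\nu\},$$

which has dimension $\beta+1$. They are independent, because $\widehat U^{-1}e=(\dots,1,-1,1)^T$ is not supported on $B$. They therefore form a basis of $V$. For $j\le\nu$, the projection of $Z_{*j}$ orthogonal to $V$ is $(I-ee^T/\nu)U_{*j}$, padded with zeros. These projections have Gram matrix

$$U^TU-dd^T/\nu. \tag{4.3}$$

Define the orthogonal map $Q(v_1,\dots,v_\ell)=(-v_\ell,v_1,\dots,v_{\ell-1})$. Since $Z=-(Q+Q^2+\dots+Q^{\ell-1})$, the matrices $Q$ and $Z$ commute. Hence $Q$ permutes the columns of $Z$ cyclically, up to sign.

Take as columns those of $Z$ together with $Q^{k\beta}e$, $1\le k\le m$. Let $S_k$ index $Q^{k\beta}e$ and the columns of $Z$ in $B+k\beta\pmod\ell$. Let $T_k$ index the other columns of $Z$. The $S_k$ cover all indices because $m\beta\ge\ell$. Applying $Q^{k\beta}$ shows that the columns in $S_k$ are independent, and that $M(S_k,T_k)$ equals (4.3) for a suitable ordering and signs.

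To obtain full rank, append the rows of $\eta I_{\ell+m}$. Each $M(S_k,T_k)$ is then positive definite, and $M(S_k,T_k)+dd^T/\nu\to U^TU$ as $\eta\to0$. Properties (i)–(iii) give completeness for small $\eta>0$. ■

It remains to make $u(J,T)$ point almost along $d$, whatever the weights. One nearly dependent column for each $k$ achieves this.

**Theorem 6** *For $n\ge p$ there is a nonempty open set of $n\times p$ designs of rank $p$ with the following property. For every $w>0$ there is a response for which the homotopy has pieces with at least $2^{\,p-2\sqrt{2p}-3}$ different supports.*

**Proof.** Put $m=\lceil\sqrt{p/2}\,\rceil$, $\beta=\lceil\sqrt{2p}\,\rceil$ and $\nu=p-2m-\beta$. Then $\nu\ge p-2\sqrt{2p}-3$, and there is nothing to prove if $\nu\le0$. Otherwise Lemma 5 applies, because $m\beta\ge p$, and it supplies $p-m$ independent columns.

For each $k$ choose $y_k$ in their span such that

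$$A_{S_k}^Ty_k=0,\qquad \Theta_kA_{T_k}^Ty_k=-d .$$

Let $f_1,\dots,f_m$ be orthonormal vectors orthogonal to this span. Put $g_k=f_k+y_k$, and adjoin the $m$ columns

$$\varepsilon g_k-\sum_{j\in S_k}a_j,\qquad \varepsilon>0 .$$

The resulting design has rank $p$. Let $J_k$ consist of $S_k$ and the index of the $k$'th new column. The sets $J_k$ cover all $p$ indices.

The columns in $J_k$ span the orthogonal sum of the range of $A_{S_k}$ and the line through $g_k$. Therefore

$$M(J_k,T_k)=M(S_k,T_k)-dd^T/\|g_k\|_2^2 .$$

This matrix is positive definite and does not depend on $\varepsilon$. By (iii) it forms a complete pair with $d$.

Consider $w$ in the compact set $\Omega_k=\{w\in[0,1]^p:\max_{j\in J_k}w_j=1\}$. The vector $A_{J_k}G_{J_kJ_k}^{-1}w_{J_k}$ is the unique vector in the range of $A_{J_k}$ whose inner products with these columns are $w_{J_k}$. Checking the inner products shows that it equals

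$$A_{S_k}G_{S_kS_k}^{-1}w_{S_k}+\lambda g_k,\qquad \lambda=\frac{\sum_{j\in J_k}w_j}{\varepsilon\|g_k\|_2^2}\ \ge\ \frac1{\varepsilon\|g_k\|_2^2}.$$

It follows that

$$u(J_k,T_k)=u(S_k,T_k)+\lambda d .$$

The first term on the right is bounded on $\Omega_k$ and does not depend on $\varepsilon$. So $u(J_k,T_k)/\lambda\to d$ uniformly on $\Omega_k$ as $\varepsilon\to0$. By (ii) and (iii), a single small $\varepsilon$ makes $(M(J_k,T_k),u(J_k,T_k))$ complete for every $k$ and every $w\in\Omega_k$. By (ii) and compactness this remains true for all Gram matrices near $G$. These correspond to a nonempty open set of $n\times p$ designs.

Finally, let $w>0$ be arbitrary. Multiplying $w$ by a constant only reparametrises the path, so assume $\max_jw_j=1$. Then $w\in\Omega_k$ for some $k$, and Lemma 4 gives $2^\nu$ supports. ■

## 5. Widely separated weights

There are only $2^p$ supports, so it is enough to limit the number of sign patterns on each. Fix a support $S$ of size $k$, number its elements $1,\dots,k$, and restrict $W$ to it. Put $K=G_{SS}^{-1}$, $z=Kc_S$ and $t=1/\mu$. By (2.2), any pattern $s\in\{\pm1\}^k$ that occurs satisfies

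$$s_i\,\bigl(tz_i-(KWs)_i\bigr)>0,\qquad 1\le i\le k. \tag{5.1}$$

Let $F(w,z)$ be the set of $s$ for which (5.1) holds for some real $t$. Its size has to be bounded uniformly in $z$. Two combinatorial results are used.

Say that $T\subseteq\{1,\dots,k\}$ is *order shattered* by $F\subseteq\{\pm1\}^k$ if there are members $s^\sigma\in F$, one for each $\sigma\in\{\pm1\}^T$, such that $s^\sigma$ agrees with $\sigma$ on $T$, and the last index at which any two of these members differ belongs to $T$. This notion and the next lemma are due to Anstee, Rónyai and Sali [1].

**Lemma 7** *At least $|F|$ sets are order shattered by $F$.*

**Proof.** The case $k=0$ is immediate. Otherwise split $F$ into $F_-$ and $F_+$ according to the last coordinate, and delete that coordinate. A set $T$ order shattered by either part is order shattered by $F$. If it is order shattered by both, then $T\cup\{k\}$ is also order shattered by $F$. Induction gives at least $|F_-|+|F_+|$ sets. ■

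**Lemma 8** *Divide $\lambda_1\ge\dots\ge\lambda_q>0$ into two lists, and let $X$ and $Y$ be translates of the sets of signed sums $\sum\pm\lambda_l$ of the respective lists. Suppose each term exceeds the sum of the later terms in its own list and, with at most one exception, exceeds the sum of all later terms. Then a strictly increasing sequence taken alternately from $X$ and $Y$ has at most $2q+2$ members.*

**Proof.** The induction also gives the bound $q+2$ when there is no exception. For $q=0$ both sets are single points. Otherwise assume that $\lambda_1$ belongs to the list of $X$. Its sign splits $X$ into $X_-$ and $X_+$, with $X_-$ entirely to the left of $X_+$.

If $\lambda_1$ is the exception, cut the sequence before its first member taken from $X_+$. Each part has at most $q+1$ members.

If it is not, the convex hull of $Y$ is shorter than the gap between the hulls of $X_-$ and $X_+$, and so misses one of them. That half of $X$ supplies at most one member, which is at an end of the sequence. Remove it and apply the induction hypothesis. ■

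Put $\rho_{ij}=|K_{ij}|/\sqrt{K_{ii}K_{jj}}$, so that $\rho_{ij}<1$ for $i\ne j$. Call $T$ a *chain* if

$$\rho_{il}<\min(\rho_{ij},\rho_{jl})\qquad\text{whenever }i<j<l\text{ lie in }T. \tag{5.2}$$

Let $C(K)$ be the number of chains, including all sets with at most two elements. Call $K$ *generic* if $K_{il}K_{jm}\ne K_{im}K_{jl}$ for all distinct $i,j,l,m$.

**Lemma 9** *Let $K$ be positive definite, let $w_j=R^{2^{n_j}}$ for integers $1\le n_1<\dots<n_k$, and put $h=\lfloor\log_2(4k+2)\rfloor$. If $R$ is large enough then, for every $z$,*

$$|F(w,z)|\le(k+1)^h\,C(K).$$

*If $K$ is generic then also $|F(w,z)|\le\sum_{r\le3}\binom kr$.*

**Proof.** There are finitely many families of sign vectors. So it suffices to bound a fixed family $F$ contained in $F(w,z)$ along a sequence $R\to\infty$, where $z$ may depend on $R$.

As (5.1) is strict, it can be assumed that no $z_i$ vanishes. Pass to a subsequence on which the signs of the $z_i$ are constant. Changing the signs of variables affects neither chains nor genericity, so take $z>0$. On a further subsequence all ratios of the numbers $w_l/z_i$ converge in $[0,\infty]$.

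Put $\tau_i(s)=(KWs)_i/z_i$. Each $s\in F$ has a time $t(s)$ with $s_i(t(s)-\tau_i(s))>0$ for all $i$. Write $s\prec_l s'$ if $l$ is the last index at which $s$ and $s'$ differ, and $s_l=-1$. In that case

$$\tau_i(s')-\tau_i(s)=\frac{2w_l}{z_i}\bigl(K_{il}+o(1)\bigr). \tag{5.3}$$

Taking $i=l$ shows that, for $s,s'\in F$ and large $R$,

$$s\prec_l s'\ \Rightarrow\ t(s)<\tau_l(s)<\tau_l(s')<t(s'). \tag{5.4}$$

Let $T$ be order shattered by $F$, and fix $i<j$ in $T$. Suppose that $g$ elements of $T$ exceed $j$. For each of the $2^g$ assignments of signs to these elements, vary the signs at $i$ and $j$, keeping the other signs on $T$ fixed. This selects four of the members $s^\sigma$, with $s^1\prec_i s^2\prec_j s^3\prec_i s^4$. By (5.4),

$$t(s^1)<\tau_i(s^2)<\tau_j(s^2)<\tau_j(s^3)<\tau_i(s^3)<t(s^4). \tag{5.5}$$

Also by (5.4), the intervals $[t(s^1),t(s^4)]$ for different assignments are disjoint.

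*Relations between the entries of $K$.* Define

$$L(s)=\frac{\tau_i(s)-\tau_j(s)}{1/z_i+1/z_j},\qquad (\alpha,\alpha')=\lim\frac{(1/z_i,\ 1/z_j)}{1/z_i+1/z_j}.$$

If $s\prec_l s'$ then (5.3) gives

$$L(s')-L(s)=2w_l\bigl(\alpha K_{il}-\alpha'K_{jl}+o(1)\bigr).$$

By (5.5), $L(s^2)<0<L(s^3)$. Hence $L(s^2)=O(w_j)$ for every assignment, and

$$\alpha K_{ij}\ge\alpha'K_{jj}. \tag{5.6}$$

In particular $\alpha>0$. For $l\in T$ with $l>j$, compare the members $s^2$ for two assignments that differ only at $l$. Since $w_j/w_l\to0$, the result is

$$\alpha K_{il}=\alpha'K_{jl}. \tag{5.7}$$

If $K$ is generic, (5.7) cannot hold for two values of $l$. Thus $|T|\le3$, and the second assertion follows from Lemma 7.

*The case $\alpha'=0$.* Here $z_j/z_i\to\infty$. By (5.5), the values $\tau_i(s^2)$ and $\tau_j(s^2)$ for the different assignments form an increasing sequence of length $2^{g+1}$. It alternates between the signed sums of the nonzero numbers $|K_{il}|w_l/z_i$ and those of the nonzero numbers $|K_{jm}|w_m/z_j$.

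Within either list the ratio of two different terms tends to $0$ or $\infty$. A term $l$ of the first list and a term $m$ of the second have a finite nonzero limiting ratio only if $z_j/z_i$ has exact order $R^{2^{n_m}-2^{n_l}}$. The exponent must be positive, and a positive difference of two powers of 2 determines both powers. So there is at most one such pair. Lemma 8 therefore applies for large $R$, with $q\le2k$. It gives $2^{g+1}\le4k+2$, and so $g<h$.

*Counting.* Remove the $h$ largest elements of $T$, or all of them if there are fewer, and call the remainder $T'$. For $i<j$ in $T'$ it has just been shown that $\alpha'>0$. Then (5.6) gives $0<\rho_{ij}<1$. For $i<j<l$ in $T'$, (5.6) and (5.7) give

$$|K_{il}|\le\frac{K_{ij}}{K_{jj}}\,|K_{jl}|,\qquad\text{that is,}\qquad \rho_{il}\le\rho_{ij}\rho_{jl}.$$

Hence $T'$ is a chain. Every order shattered set is thus the union of a chain and a set of at most $h$ elements. There are at most $(k+1)^hC(K)$ such unions, and Lemma 7 completes the proof. ■

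Say that $A$ is in *general position* if $G_{SS}^{-1}$ is generic for every $S$. This excludes the zeros of finitely many nonzero rational functions, so it holds on an open dense set of designs.

**Theorem 10** *For every design $A$ of rank $p$ there are weights $w>0$ such that, for every response $b$,*

$$N(A,w,b)\le2^{\,p+1}\exp(\sqrt{2p})\,(p+1)^{\log_2(4p+2)}.$$

*If $A$ is in general position then there are weights for which, for every $b$,*

$$N(A,w,b)\le\sum_{r=0}^3\binom pr2^{\,p-r}=O(p^32^p).$$

**Proof.** For a permutation $\pi$ of $\{1,\dots,p\}$ take $w_j=R^{2^{\pi(j)}}$, with $R$ so large that Lemma 9 applies to every support, ordered by $\pi$. In general position, summing the second bound of that lemma over the supports gives the result for any $\pi$.

For an arbitrary design choose $\pi$ uniformly at random. The calculation is the familiar first moment bound for monotone subsequences (compare [5]). Fix $T\subseteq S$ with $|T|=r$. The numbers $\rho_{ij}$ belonging to $G_{SS}^{-1}$ do not depend on $\pi$. In a chain they identify the middle element of every triple, by (5.2), and this determines the order up to reversal. So $T$ is a chain with probability at most $2/r!$. The expected number of chains, summed over all supports, is at most

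$$\sum_{r=0}^p\binom pr2^{\,p-r}\frac2{r!}\ \le\ 2^{\,p+1}\sum_{r\ge0}\frac{(p/2)^r}{(r!)^2}\ \le\ 2^{\,p+1}\Bigl(\sum_{r\ge0}\frac{(p/2)^{r/2}}{r!}\Bigr)^2=2^{\,p+1}\exp(\sqrt{2p}).$$

Some $\pi$ does no worse than the average, and this choice does not involve $b$. The first bound of Lemma 9 now gives the result. ■

Theorems 6 and 10 together prove (1.2).

## 6. Comparison of scalings and the $l_\infty$ constraint

The usual normalisation can be exponentially worse than the best one on the same design. The solutions in Theorem 2 are strict, so that design can be perturbed into general position, and its columns renormalised, without losing them. With unit length columns some response then gives $3^{p-2}$ pieces. With the weights of Theorem 10 no response gives more than $O(p^32^p)$.

The bounds (1.2) carry over to the $l_\infty$ problem by duality. Replace the constraint in (1.1) by $|x_j|\le\kappa w_j$, $1\le j\le p$, and put $y=c-Gx$. The necessary and sufficient conditions are that $x=G^{-1}c-G^{-1}y$ is feasible, and that $x_j=\kappa w_j\operatorname{sgn}(y_j)$ whenever $y_j\ne0$. These are exactly (2.1) under the substitutions

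$$G\leftarrow G^{-1},\qquad c\leftarrow G^{-1}c,\qquad \mu\leftarrow\kappa,\qquad x\leftarrow y .$$

Since $x$ and $y$ are related by an invertible affine map, their paths have the same number of pieces. Thus Theorem 6 and the first bound of Theorem 10 hold for the $l_\infty$ homotopy, with the supports of $y$ in place of those of $x$.

**Remark 11** *The exponential rates are exact, but the lower order terms are not determined. For unit length columns and the $l_1$ constraint the maximum number of pieces lies between $3^p/9$ and $(3^p+1)/2$. For the best scaling it remains open whether $\log_2N^*(p)-p$ is really of order $\sqrt p$.*
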